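\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{On the Ultimate Bound $\ee$ for Acceleration by Delay in Arbitrarily Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant delay can increase the rate of convergence of $\dot{\x}(t)=\A\x(t-\tau)$, and Moradian and Kia conjectured that it never does so by more than a factor $\ee$. We prove this bound for the worst-case rate of every exponentially stable switched system $\dot{\x}(t)=\A(t)\x(t-\tau)$ in which $\A(t)$ varies arbitrarily in a compact set of matrices. We also identify all cases of equality. The proof rests on an exact identity: from a constant history, each solution with a smaller delay is an average of solutions with a larger delay, whose switching signals are obtained by a random change of time built from the Lambert W function. For every such set of matrices, the identity also shows that (a) delay cannot create stability under arbitrary switching, and the admissible delays form one interval, and (b) the worst-case $L_p$ gains, and the worst-case peak and control effort from a constant history, never decrease with the delay. For symmetric Hurwitz matrices we show that small delays always accelerate, and we find the exact worst-case rate and delay margin under given eigenvalue bounds in dimension two or more. These values are also exact for consensus over switching undirected networks with sufficiently many agents.
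\end{abstract}

\section{Introduction}
We consider the switched time-delayed system
\begin{subequations}\label{eq:sys}
\begin{align}
\dot{\x}(t)&=\A(t)\,\x(t-\tau),\\
\x(t)&=\boldsymbol{\phi}(t),\qquad t\in[-\tau,0].
\end{align}
\end{subequations}
Here $\tau\geq0$ is constant and the pre-shape function $\boldsymbol{\phi}$ is continuous. The \emph{switching signal} $\A(\cdot)$ is any Borel function with values in a nonempty compact set $\mathcal{A}\subset\real^{n\times n}$. The matrices in $\mathcal{A}$ need not commute or share a quadratic Lyapunov function. The \emph{rate of convergence} $\rho_\tau$ is the supremum of all $\rho\in\real$ for which some constant $C$ gives
\begin{equation}\label{eq:rate}
\|\x(t)\|\leq C\,\ee^{-\rho t}\max_{-\tau\leq s\leq0}\|\boldsymbol{\phi}(s)\|,\qquad t\geq0,
\end{equation}
for all switching signals and pre-shape functions. We call $\tau$ \emph{admissible} if $\rho_\tau>0$, that is, if~\eqref{eq:sys} is exponentially stable under arbitrary switching. Our subject is how much the delay can improve this system.

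For a single matrix, the answer can be read from the characteristic roots. Qiao and Sipahi~\cite{QS} showed that delay can increase the rate, and that for real eigenvalues the increase is by at most a factor $\ee$. Moradian and Kia~\cite{MK} used the Lambert W function to find exactly which matrices are accelerated and by which delays. They conjectured that $\rho_\tau\leq\ee\rho_0$ for every Hurwitz matrix. Their motivation, pursued in~\cite{MK2}, was to speed up agreement algorithms by outdated feedback. In that application the matrix is determined by a communication graph, which often changes with time.

Under switching, eigenvalues no longer determine the rate, even without delay~\cite{Lib}. For switched systems with delay, the literature offers sufficient stability conditions~\cite{KCL,SWX} and converse Lyapunov--Krasovskii theorems~\cite{HMS}. The exact consensus delay margin of~\cite{OM} is for a fixed undirected graph. We are not aware of a result that orders the behavior of~\eqref{eq:sys} at two different delays for a general set $\mathcal{A}$. Such a comparison cannot be made signal by signal, since for one fixed signal the acceleration can be infinite (Remark~\ref{rem:scope}).

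Our main result is that, for every $\mathcal{A}$,
\begin{equation}\label{eq:main}
\rho_\tau\,\ee^{-\tau\rho_\tau}\ \text{ is a nonincreasing function of }\tau\geq0.
\end{equation}
It follows that delay never stabilizes~\eqref{eq:sys}, and that stability, once lost, does not return at a larger delay. It also follows that $\rho_\tau\leq\ee\rho_0$ whenever $\rho_0>0$. For one matrix this is the conjecture of~\cite{MK}, which amounts to a scalar inequality. Our theorem shows that the same constant governs all noncommuting families in all dimensions, and it identifies the families that attain it. Next, we show that a faster rate never comes with a smaller worst-case peak, control effort or $L_p$ gain. Finally, we show that the positive effect of delay does survive switching. Every compact family of symmetric Hurwitz matrices meets the upper bound implied by~\eqref{eq:main} on an explicit range of delays. For symmetric matrices with given eigenvalue bounds, and for sufficiently large undirected networks, we obtain the exact worst-case rate at every delay.

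The proof of~\eqref{eq:main} compares different switching signals. For $\sigma<\tau$ we construct a random clock, independent of $\mathcal{A}$, and play a given signal on this clock in the system with delay $\tau$. The average response is exactly the response of the system with delay $\sigma$. Averaging over random time is the classical idea of subordination, due to Bochner and developed for time-invariant Volterra equations by Pr\"uss~\cite{Pruss}. Time-dependent coefficients were evaluated along a subordinator in the study of subdiffusion~\cite{MWK}. It is also known that $W_0$ is a Bernstein function~\cite{Pakes,KJCB}, which is the case $\sigma=0$ of our Lemma~\ref{lem:bern}. The new observation is that a suitable clock converts one delay into another in every term of the time-ordered expansion of the solution at once.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_p$ is the norm of $L_p(0,\infty)$, and $\E$ is expectation. We let $\bar a=\max_{\A\in\mathcal{A}}\|\A\|$ and read $1/0$ as $\infty$.

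\section{A Review of Lambert W and Bernstein Functions}\label{sec:review}
For $\alpha\in\complex$ and $\tau>0$, the equation $\dot x(t)=\alpha x(t-\tau)$ has characteristic equation $s\ee^{s\tau}=\alpha$. A rightmost root is $W_0(\alpha\tau)/\tau$, where $W_0$ is the principal branch of the Lambert W function~\cite{SM}. The rate of this scalar equation is therefore~\cite{HV}
\begin{equation}\label{eq:varrho}
\varrho_\tau(\alpha)=-\tfrac1\tau\re W_0(\alpha\tau),\qquad \varrho_0(\alpha)=-\re\alpha .
\end{equation}
We use the following standard facts~\cite{Corless,SM}.
\begin{itemize}
\item[(W1)] $\varrho_\tau$ is continuous on $\complex$. For $c>0$, we have $\varrho_\tau(-c)>0$ if and only if $c\tau<\pi/2$.
\item[(W2)] $\tau\varrho_\tau(\alpha)\leq1$, with equality exactly when $\alpha\tau=-1/\ee$.
\item[(W3)] The map $\rho\mapsto\rho\,\ee^{-\tau\rho}$ is strictly increasing for $\rho\leq1/\tau$. Its inverse is $a\mapsto\varrho_\tau(-a)$, $a\leq1/(\ee\tau)$.
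\end{itemize}

A smooth $\psi:(0,\infty)\to[0,\infty)$ is a \emph{Bernstein function} if $(-1)^{k-1}\psi^{(k)}\geq0$ for all $k\geq1$. Examples are $s$ and $s/(1+\theta s)$ with $\theta>0$. We need two facts from~\cite[Chs.~3 and~5]{SSV}.
\begin{itemize}
\item[(B1)] Nonnegative linear combinations, compositions and pointwise limits of Bernstein functions are Bernstein functions.
\item[(B2)] If $\psi$ is a Bernstein function with $\psi(0^+)=0$, then there is a \emph{subordinator} $Z$ with
\begin{equation}\label{eq:laplace}
\E\,\ee^{-sZ(u)}=\ee^{-u\psi(s)},\qquad s>0,\ u\geq0 .
\end{equation}
This is a process with $Z(0)=0$, with stationary independent increments, and with finite, nondecreasing, right-continuous paths.
\end{itemize}

\section{Preliminaries and Objective Statement}\label{sec:prelim}
We address three questions about~\eqref{eq:sys}: (a) what the set of admissible delays can look like, (b) how large $\rho_\tau/\rho_0$ can be, and (c) whether delay can improve other worst-case measures of performance. This section develops the identity that answers all three. The lemmas are proved in the appendix.

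For a switching signal $\A$, let $\X^{\A}_\tau$ be the matrix solution of~\eqref{eq:sys} with $\X^{\A}_\tau(t)=\I$ for $t\leq0$. Let $M_\tau(t)=\sup_{\A(\cdot)}\|\X^{\A}_\tau(t)\|$. For $k\geq1$ define
\[
\Delta_k^\tau=\{(t_1,\dots,t_k)\,|\,t_1\geq0,\ t_{j+1}\geq t_j+\tau\ \text{for }j<k\}.
\]

\begin{lem}[Constant pre-shape functions determine the rate]\label{lem:series}
For every $\tau\geq0$ the following hold.
\begin{itemize}
\item[(a)] With $\dd\mathbf{t}=\dd t_1\cdots\dd t_k$,
\begin{equation}\label{eq:series}
\X^{\A}_\tau(t)=\I+\sum_{k\geq1}\int_{\Delta^\tau_k}\!\!1_{\{t_k\leq t\}}\A(t_k)\cdots\A(t_1)\dd\mathbf{t}.
\end{equation}
\item[(b)] $\rho_\tau=\sup\{\rho\,|\,\sup_{t\geq0}\ee^{\rho t}M_\tau(t)<\infty\}$.
\item[(c)] $-\bar a\leq\rho_\tau\leq\varrho_\tau(\alpha)\leq1/\tau$ for every eigenvalue $\alpha$ of every matrix in $\mathcal{A}$.
\end{itemize}
Moreover, $M_\tau$ and $\rho_\tau$ are unchanged if only piecewise constant signals are allowed.
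\end{lem}

The delay enters~\eqref{eq:series} only as a minimum spacing between consecutive times. We therefore look for a change of time that keeps the order of the factors and, on average, turns the spacing $\tau$ into a smaller spacing $\sigma$. It is generated by the following function.

\begin{lem}[The Lambert change of variable is a Bernstein function]\label{lem:bern}
Let $0\leq\sigma<\tau$. For $s>0$ let $\psi(s)=W_0(\tau s\,\ee^{\sigma s})/\tau$, which is the positive solution of
\begin{equation}\label{eq:psi}
\psi\,\ee^{\tau\psi}=s\,\ee^{\sigma s}.
\end{equation}
Then $\psi$ is a Bernstein function and $\psi(0^+)=0$.
\end{lem}

Let $Z$ be the subordinator associated with $\psi$ by~\eqref{eq:laplace}. We define the \emph{delay clock} as
\begin{equation}\label{eq:clock}
T(u)=Z(u+\tau)-\sigma,\qquad u\geq0 .
\end{equation}

\begin{lem}[The delay clock maps $\Delta_k^\tau$ to $\Delta_k^\sigma$ on average]\label{lem:clock}
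Almost surely $T(0)\geq0$. For every $k\geq1$ and every Borel function $F$ that is nonnegative or integrable on $\Delta_k^\sigma$,
\begin{equation}\label{eq:key}
\E\int_{\Delta_k^\tau}\!F\big(T(u_1),\dots,T(u_k)\big)\dd\mathbf{u}=\int_{\Delta_k^\sigma}\!F(t_1,\dots,t_k)\dd\mathbf{t}.
\end{equation}
\end{lem}

We also need a lower bound for the scalar equation. We write $X^{-a}_\tau$ for the solution~\eqref{eq:series} when $n=1$ and $\A(t)\equiv-a$.

\begin{lem}[Scalar comparison]\label{lem:scalar}
Let $\tau>0$, $\rho\in\real$ and $a=\rho\,\ee^{-\tau\rho}$. Then $X^{-a}_\tau(t)\geq\ee^{-\rho t}$ for all $t\geq0$.
\end{lem}

For $t\geq0$, the set $\{u\geq0\,|\,T(u)\leq t\}$ is either empty or an interval starting at $0$. We denote its length by $S(t)$. If $\A$ is a switching signal, then so is every realization of $\A\circ T$. We can now state the identity on which the paper rests.

\begin{thm}[A smaller delay is an average of a larger delay]\label{thm:sub}
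Let $0\leq\sigma<\tau$. For every switching signal $\A$ and every $t\geq0$, we have $\E\,S(t)=t$ and
\begin{equation}\label{eq:sub}
\X^{\A}_\sigma(t)=\E\big[\,\X_\tau^{\A\circ T}\big(S(t)\big)\big],
\end{equation}
where the expectation converges absolutely. The processes $T$ and $S$ depend only on $\sigma$ and $\tau$.
\end{thm}
\begin{IEEEproof}
Taking $k=1$ and $F=1_{[0,t]}$ in~\eqref{eq:key} gives $\E\,S(t)=t$, so $S(t)$ is finite almost surely. Let
\[
F_k(t_1,\dots,t_k)=1_{\{t_k\leq t\}}\,\A(t_k)\cdots\A(t_1).
\]
The conditions $T(u)\leq t$ and $u\leq S(t)$ differ for at most one value of $u$. Hence~\eqref{eq:series} gives
\[
\X_\tau^{\A\circ T}(S(t))=\I+\sum_{k\geq1}\int_{\Delta_k^\tau}F_k\big(T(u_1),\dots,T(u_k)\big)\dd\mathbf{u}.
\]
By~\eqref{eq:key} applied to $\|F_k\|$, the expected norm of the $k$th term is at most $(\bar at)^k/k!$. We may therefore take expectations term by term. By~\eqref{eq:key}, applied to each entry of $F_k$, the result is the series~\eqref{eq:series} for $\X^{\A}_\sigma(t)$.
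\end{IEEEproof}

\section{Delay Effects Under Arbitrary Switching}\label{sec:main}
We first apply Theorem~\ref{thm:sub} to the rate of convergence. The identity is used twice with the same clock, once for $\mathcal{A}$ and once for a scalar equation.

\begin{thm}[Ultimate bound on the positive effect of delay]\label{thm:main}
Consider system~\eqref{eq:sys} with any nonempty compact $\mathcal{A}\subset\real^{n\times n}$.
\begin{itemize}
\item[(a)] For all $0\leq\sigma<\tau$,
\begin{equation}\label{eq:mono}
\rho_\tau\,\ee^{-\tau\rho_\tau}\leq\rho_\sigma\,\ee^{-\sigma\rho_\sigma}.
\end{equation}
\item[(b)] If $\rho_0\leq0$, no delay is admissible. If $\rho_0>0$, the admissible delays form an interval $[0,\bar\tau)$ with $0<\bar\tau<\infty$.
\item[(c)] If $\rho_0>0$, then
\begin{equation}\label{eq:upper}
\rho_\tau\leq\begin{cases}-W_0(-\rho_0\tau)/\tau,&0<\tau\leq1/(\ee\rho_0),\\ 1/\tau,&\tau\geq1/(\ee\rho_0),\end{cases}
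\end{equation}
and $\rho_\tau\leq\ee\rho_0$ for all $\tau\geq0$.
\item[(d)] If $\rho_0>0$, then $\rho_\tau=\ee\rho_0$ if and only if $\tau=1/(\ee\rho_0)$ and the matrices $\A+\rho_0\I$, $\A\in\mathcal{A}$, are strictly upper triangular in a common basis.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Proof of statement (a): Let $\rho<\rho_\tau$ and $a=\rho\,\ee^{-\tau\rho}$. There is $C$ such that $M_\tau(u)\leq C\ee^{-\rho u}$ for all $u\geq0$. Theorem~\ref{thm:sub}, Lemma~\ref{lem:scalar}, and Theorem~\ref{thm:sub} for the constant scalar signal $-a$ give, in turn,
\begin{align*}
M_\sigma(t)&\leq\E\,M_\tau(S(t))\leq C\,\E\,\ee^{-\rho S(t)}\\
&\leq C\,\E\,X_\tau^{-a}(S(t))=C\,X_\sigma^{-a}(t).
\end{align*}
By Lemma~\ref{lem:series}(b) and~\eqref{eq:varrho}, $\rho_\sigma\geq\varrho_\sigma(-a)$. We have $a\leq1/(\ee\tau)<1/(\ee\sigma)$, and $\rho_\sigma\leq1/\sigma$ by Lemma~\ref{lem:series}(c). Thus (W3) yields $\rho_\sigma\ee^{-\sigma\rho_\sigma}\geq a$. Letting $\rho\uparrow\rho_\tau$ proves~\eqref{eq:mono}.

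Proof of statement (b): By~\eqref{eq:mono}, $\rho_\tau>0$ implies $\rho_\sigma>0$ for all $\sigma\in[0,\tau)$. So the admissible set is empty if $\rho_0\leq0$, and otherwise it is an interval containing $0$. This interval has no largest element, by Lemma~\ref{lem:open} in the appendix. To see that it is bounded, let $\alpha$ be an eigenvalue of a matrix in $\mathcal{A}$. Then $\alpha\neq0$ because $\rho_0>0$, and $\re W_0(\alpha\tau)\to\infty$ as $\tau\to\infty$. Lemma~\ref{lem:series}(c) gives $\rho_\tau<0$ for large $\tau$.

Proof of statement (c): Taking $\sigma=0$ in~\eqref{eq:mono} and using $\tau\rho_\tau\leq1$, we obtain
\begin{equation}\label{eq:e}
\rho_\tau\leq\rho_0\,\ee^{\tau\rho_\tau}\leq\ee\rho_0 .
\end{equation}
The first inequality and (W3) give the first case of~\eqref{eq:upper}. The second case is in Lemma~\ref{lem:series}(c).

Proof of statement (d): Suppose $\rho_\tau=\ee\rho_0$. By~\eqref{eq:e}, $\tau\rho_\tau=1$, so $\tau=1/(\ee\rho_0)$. By Lemma~\ref{lem:series}(c) and (W2), every eigenvalue of every $\A\in\mathcal{A}$ equals $-\rho_0$. The family $\mathcal{N}=\mathcal{A}+\rho_0\I$ thus consists of nilpotent matrices, and its delay-free rate is $0$.

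Choose a basis in which $\mathcal{N}$ is block upper triangular and each family of diagonal blocks is irreducible, that is, has no nontrivial common invariant subspace. The delay-free rate of such a family is at least $0$, because its transition matrices are diagonal blocks of those of $\mathcal{N}$. It is at most $0$, because its matrices have the eigenvalue $0$. Barabanov's theorem~\cite{Bar,Wirth} states that all solutions of a delay-free switched system with a compact irreducible family and rate $0$ are bounded. For a diagonal block $\mathbf{N}$, the polynomial $t\mapsto\ee^{t\mathbf{N}}$ is then bounded on $[0,\infty)$, which forces $\mathbf{N}=\mathbf{0}$. Hence $\mathcal{N}$ is strictly upper triangular.

Conversely, in a triangularizing basis the $i$th coordinate obeys $\dot x_i(t)=-\rho_0x_i(t-\tau)+w_i(t)$, where $w_i(t)$ is a combination of the $x_j(t-\tau)$, $j>i$, with bounded coefficients. For $\tau=1/(\ee\rho_0)$ the unforced equation has rate $1/\tau$. Variation of constants for $i=n,\dots,1$ gives~\eqref{eq:rate} for every $\rho<1/\tau=\ee\rho_0$.
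\end{IEEEproof}

By statement (b), any certificate of stability under arbitrary switching at one delay is valid for all smaller constant delays. By statement (c), for $\tau\leq1/(\ee\rho_0)$ no switched system gains more from the delay than the scalar equation with the same delay-free rate.

\begin{rem}[Role of the assumptions]\label{rem:scope}
The worst case over signals is essential. Let $n=1$, and let $\A(t)$ be $2\tau$-periodic with value $0$ on $[0,\tau)$ and $-1/\tau$ on $[\tau,2\tau)$, as in act-and-wait control~\cite{Ins}. Without delay this signal gives the rate $1/(2\tau)$. With delay $\tau$, every solution vanishes for $t\geq2\tau$. It is also essential that the whole right-hand side of~\eqref{eq:sys} is delayed. With an additional undelayed term, delay can stabilize even a time-invariant system~\cite{Abd}.
\end{rem}

Our next result shows that the rate is exceptional among worst-case measures of performance. It applies in particular to a single matrix, where there is only one switching signal.

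\begin{thm}[Quantities that delay cannot improve]\label{thm:perf}
For any nonempty compact $\mathcal{A}$, each of the following is nondecreasing in $\tau\geq0$. The value $\infty$ is allowed, and in (a) and (b) the pre-shape function is a fixed constant $\x_0$.
\begin{itemize}
\item[(a)] The closed convex hull of all states reached by~\eqref{eq:sys}, ordered by inclusion. In particular, the peak $\sup_{\A(\cdot)}\sup_{t\geq0}\|\x(t)\|$ is nondecreasing.
\item[(b)] For any convex $f:\real^{2n}\to[0,\infty)$, the cost
\[
J_\tau=\sup_{\A(\cdot)}\int_0^\infty f\big(\x(t-\tau),\dot{\x}(t)\big)\dd t .
\]
In particular, the control effort $\sup_{\A(\cdot)}\|\dot{\x}\|_p$ is nondecreasing for $1\leq p<\infty$.
\item[(c)] For $1\leq p\leq\infty$ and fixed matrices $\mathbf{B},\mathbf{C}$, the gain $\gamma_\tau=\sup_{\A(\cdot)}\sup_{\|\w\|_p\leq1}\|\mathbf{C}\x\|_p$ of
\[
\dot{\x}(t)=\A(t)\x(t-\tau)+\mathbf{B}\w(t),\qquad\boldsymbol{\phi}=\mathbf{0}.
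\]
\end{itemize}
\end{thm}
\begin{IEEEproof}
Fix $0\leq\sigma<\tau$ and a signal $\A$. Statement (a) follows from~\eqref{eq:sub}, because the mean of a random vector lies in every closed convex set that contains its values.

Proof of statement (b): Let $\bxi_\sigma(t)=(\x(t-\sigma),\dot{\x}(t))$ for the delay $\sigma$ and the signal $\A$. Define $\bxi_\tau$ in the same way for the delay $\tau$ and the signal $\A\circ T$. Let $\vv$ be a bounded Borel function with compact support. By~\eqref{eq:series}, $\int_0^\infty\vv^\top\bxi_\sigma\dd t=\sum_{k\geq1}\int_{\Delta_k^\sigma}F_k\dd\mathbf{t}$, where
\[
F_k=\vv(t_k)^\top\begin{bmatrix}\I\\ \A(t_k)\end{bmatrix}\A(t_{k-1})\cdots\A(t_1)\,\x_0 .
\]
The sum of the integrals of $|F_k|$ is finite. Applying~\eqref{eq:key} term by term gives
\begin{equation}\label{eq:dual}
\int_0^\infty\!\vv^\top\bxi_\sigma\dd t=\E\int_0^\infty\!\vv(T(u))^\top\bxi_\tau(u)\dd u .
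\end{equation}
Fix $t^\star>0$. For $t\leq t^\star$ let $\vv(t)$ be the subgradient of least norm of $f$ at $\bxi_\sigma(t)$, and let $\vv(t)=\mathbf{0}$ otherwise. Since $f$ is convex and nonnegative,
\begin{align*}
f(\bxi_\tau(u))\geq{}&1_{\{T(u)\leq t^\star\}}f\big(\bxi_\sigma(T(u))\big)\\
&+\vv(T(u))^\top\big(\bxi_\tau(u)-\bxi_\sigma(T(u))\big).
\end{align*}
Integrate over $u\geq0$ and take expectations. By~\eqref{eq:dual} and the case $k=1$ of~\eqref{eq:key}, the last term contributes zero, and we obtain $J_\tau\geq\int_0^{t^\star}f(\bxi_\sigma)\dd t$. As $t^\star$ and $\A$ are arbitrary, $J_\tau\geq J_\sigma$.

Proof of statement (c): We may assume $\gamma_\tau<\infty$. Let $\w\in L_p$ be Borel. Let $\x_\sigma$ be the response to $(\A,\w)$ with delay $\sigma$, and $\x_\tau$ the response to $(\A\circ T,\w\circ T)$ with delay $\tau$. Iterating the integral equation gives
\[
\x_\sigma(t)=\sum_{k\geq1}\int_{\Delta_k^\sigma}\!\!1_{\{t_k\leq t\}}\A(t_k)\cdots\A(t_2)\mathbf{B}\w(t_1)\dd\mathbf{t},
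\]
and likewise for $\x_\tau$. For bounded Borel $\vv$ with compact support, apply~\eqref{eq:key} to $\vv(t_k)^\top\mathbf{C}\A(t_{k-1})\cdots\A(t_2)\mathbf{B}\w(t_1)$ and sum over $k\geq2$. With $1/p+1/p'=1$ this yields
\begin{align*}
\int_0^\infty\!\!\vv(t)^\top\mathbf{C}&\x_\sigma(t-\sigma)\dd t\\
&=\E\int_0^\infty\!\!\vv(T(u))^\top\mathbf{C}\x_\tau(u-\tau)\dd u\\
&\leq\gamma_\tau\,\E\big[\|\vv\circ T\|_{p'}\|\w\circ T\|_p\big].
\end{align*}
The case $k=1$ of~\eqref{eq:key} gives $\E\|\w\circ T\|_p^p=\|\w\|_p^p$ for finite $p$, and $\|\w\circ T\|_\infty\leq\|\w\|_\infty$ almost surely. The same holds for $\vv$. By H\"older's inequality, the right-hand side is at most $\gamma_\tau\|\vv\|_{p'}\|\w\|_p$. Taking the supremum over $\vv$ gives $\|\mathbf{C}\x_\sigma\|_p\leq\gamma_\tau\|\w\|_p$.
\end{IEEEproof}

Note that $J_\tau$ charges the state from time $-\tau$, when it is first measured.

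So far we have only limited what delay can do. We now show that~\eqref{eq:upper} is attained by a large class of noncommuting families. For $0<m<L$, let $\mathcal{S}$ be the set of all symmetric $n\times n$ matrices with eigenvalues in $[-L,-m]$. Put
\[
c=\tfrac{L+m}{2},\quad r=\tfrac{L-m}{2},\quad q=\tfrac rc,\quad\mathcal{D}=\{\alpha\in\complex\,|\,|\alpha+c|\leq r\},
\]
and define
\begin{equation}\label{eq:R}
R_\tau=\min_{\alpha\in\mathcal{D}}\varrho_\tau(\alpha).
\end{equation}
For a fixed symmetric matrix, only the two extreme eigenvalues matter in the admissible range~\cite{MK}. Under switching, the whole disc that they span matters. The lower bound below is the classical circle criterion~\cite{Zames} with an exponential weight, and we show that here it is exact.

\begin{thm}[Exact rate for symmetric matrices]\label{thm:sym}
Let $\mathcal{A}\subset\mathcal{S}$ be nonempty and compact, and let $\tau>0$.
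\begin{itemize}
\item[(a)] $\rho_\tau\geq R_\tau$, with equality if $\mathcal{A}=\mathcal{S}$ and $n\geq2$.
\item[(b)] Suppose that $-m$ is an eigenvalue of some matrix in $\mathcal{A}$. Then $\rho_0=m$, and $\rho_\tau=-W_0(-m\tau)/\tau>\rho_0$ whenever
\begin{equation}\label{eq:tau1}
\tau\leq\tau_1:=\frac{1-\sqrt q}{m}\,\ee^{-(1-\sqrt q)}.
\end{equation}
Thus~\eqref{eq:upper} is an equality for these delays, and $\rho_{\tau_1}=\ee^{1-\sqrt q}\rho_0$.
\item[(c)] $R_\tau>0$ if and only if
\begin{equation}\label{eq:margin}
\tau<\bar\tau_{\mathcal{S}}:=\frac{2\bar\omega}{(L+m)(\sin\bar\omega+\bar\omega\cos\bar\omega)},
\end{equation}
where $\bar\omega$ is the unique solution of $\sqrt{1+\omega^2}\cos\omega=q$ in $(0,\pi/2)$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Proof of statement (a): Let $\rho<R_\tau$. On the half-plane $\re s\geq-\rho$ we have $s\ee^{s\tau}\notin\mathcal{D}$, and $|s\ee^{s\tau}|\to\infty$ as $|s|\to\infty$. Hence $G(s)=1/(s\ee^{s\tau}+c)$ is analytic there, with $\beta:=r\sup|G|<1$. Write~\eqref{eq:sys} as
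\[
\dot{\x}(t)=-c\,\x(t-\tau)+\w(t),\qquad\w=(\A+c\I)\mathbf{y},
\]
where $\mathbf{y}(t)=\x(t-\tau)$. Then $\|\w(t)\|\leq r\|\mathbf{y}(t)\|$, and $G$ is the transfer function from $\w$ to $\mathbf{y}$. The free response has rate $\varrho_\tau(-c)>\rho$. By causality and Parseval's identity, the norm $Y$ of $\ee^{\rho t}\mathbf{y}$ in $L_2(0,t^\star)$ satisfies $Y\leq C_0\max\|\boldsymbol{\phi}\|+\beta Y$, with $C_0$ independent of $t^\star$ and of the signal. So $\ee^{\rho t}\x$ and $\ee^{\rho t}\dot{\x}$ are bounded in $L_2$ by a fixed multiple of $\max\|\boldsymbol{\phi}\|$. Integrating the derivative of $\|\ee^{\rho t}\x\|^2$ gives~\eqref{eq:rate}.

For the equality, let $\alpha$ attain the minimum in~\eqref{eq:R} and let $s=W_0(\alpha\tau)/\tau$. Identify $\real^2$ with $\complex$ and set
\begin{equation}\label{eq:rot}
\A(t)z=-cz+\delta(t)\bar z,\quad\delta(t)=(\alpha+c)\,\ee^{2\ii(t-\tau)\im s}.
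\end{equation}
This real-linear map is symmetric, with eigenvalues $-c\pm|\alpha+c|\in[-L,-m]$. For $z(t)=\ee^{st}$ we have $\A(t)z(t-\tau)=\alpha z(t-\tau)=\dot z(t)$ and $|z(t)|=\ee^{-R_\tau t}$. Thus $\rho_\tau\leq R_\tau$. For $n>2$, append the block $-c\I$.

For the remaining statements, let $\nu\in[0,1)$, $y=c\tau\ee^{\nu}$ and $s=(-\nu+\ii\omega)/\tau$. The function $D(\omega)=\tau^2\ee^{2\nu}|s\ee^{s\tau}+c|^2$ is even, and
\begin{subequations}\label{eq:D}
\begin{align}
D(\omega)&=\nu^2+\omega^2-2y(\nu\cos\omega+\omega\sin\omega)+y^2,\\
D'(\omega)&=2\omega-2y\big((1-\nu)\sin\omega+\omega\cos\omega\big).
\end{align}
\end{subequations}

Proof of statement (b): The Lyapunov function $\|\x\|^2$ and Lemma~\ref{lem:series}(c) give $\rho_0=m$. Let $\nu=-W_0(-m\tau)$, so that $m\tau\ee^\nu=\nu$ and $y=\nu/(1-q)$. Condition~\eqref{eq:tau1} means $\nu\leq1-\sqrt q$, which gives $y(2-\nu)\leq1$. By~\eqref{eq:D}, $D'\geq0$ on $[0,\infty)$, so $D\geq(y-\nu)^2=(r\tau\ee^\nu)^2$. Hence no $\alpha$ in the interior of $\mathcal{D}$ has $\varrho_\tau(\alpha)=\nu/\tau$. By (W3), $\varrho_\tau(\alpha)>\nu/\tau$ for real $\alpha$ slightly below $-m$. By continuity and connectedness, $\varrho_\tau\geq\nu/\tau$ on all of $\mathcal{D}$. Statement (a) and Lemma~\ref{lem:series}(c) now give $\rho_\tau=\nu/\tau=m\ee^\nu$.

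Proof of statement (c): Take $\nu=0$ and $y=c\tau$. By (W1) and the connectedness of $\mathcal{D}$, $R_\tau>0$ if and only if $y<\pi/2$ and $\min D>q^2y^2$. If $y\leq1/2$, then $\min D=D(0)=y^2$ and the condition holds.

Let $1/2<y<\pi/2$. For $\omega\geq\pi$ we have $D(\omega)\geq(\omega-y)^2\geq D(0)$. On $[0,\pi]$ we have $D'(\omega)=2\omega(1-yk(\omega))$, where $k(\omega)=\cos\omega+\sin\omega/\omega$ is strictly decreasing, $k(0)=2$ and $k(\pi/2)=2/\pi$. The minimum of $D$ is therefore attained at the point $\omega_y\in(0,\pi/2)$ with $yk(\omega_y)=1$. This point increases with $y$, and substitution gives $D(\omega_y)=y^2(1+\omega_y^2)\cos^2\omega_y$. The function $\sqrt{1+\omega^2}\cos\omega$ decreases from $1$ to $0$ on $[0,\pi/2]$, since its logarithmic derivative is $\omega/(1+\omega^2)-\tan\omega<0$. Hence the condition is $\omega_y<\bar\omega$, which is~\eqref{eq:margin}.
\end{IEEEproof}

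\begin{rem}[The price of switching]
As $L/m\to1$, the factor $\ee^{1-\sqrt q}$ tends to $\ee$ and $L\bar\tau_{\mathcal{S}}\to\pi/2$. The advice of~\cite{MK} to design for a compact spectrum thus remains valid under arbitrary switching. As $L/m\to\infty$, we have $\bar\omega\to0$ and $L\bar\tau_{\mathcal{S}}\to1$, although each fixed matrix in $\mathcal{S}$ tolerates every delay with $L\tau<\pi/2$.
\end{rem}

\section{Demonstrative Example: Switching Networks}\label{sec:ex}
Consider $N$ agents that run the delayed agreement algorithm
\begin{equation}\label{eq:cons}
\dot{\x}(t)=-\mathbf{L}(t)\,\x(t-\tau),
\end{equation}
where $\mathbf{L}(t)$ switches arbitrarily in a compact set of Laplacians of digraphs with nonnegative weights. Let the columns of $\mathbf{Q}$ be an orthonormal basis of $\mathbf{1}^\perp$. Since $\mathbf{L}\mathbf{1}=\mathbf{0}$, the disagreement $\mathbf{Q}^\top\x$ obeys~\eqref{eq:sys} with $\A=-\mathbf{Q}^\top\mathbf{L}\mathbf{Q}$. No weight balance is needed for this step.

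Suppose that~\eqref{eq:cons} reaches agreement exponentially under arbitrary switching for some delay. By Theorem~\ref{thm:main} it then does so for every smaller delay, and no delay raises the guaranteed rate by more than a factor $\ee$. In dynamic average consensus~\cite{MK2}, the derivative of a reference signal is added to~\eqref{eq:cons}. By Theorem~\ref{thm:perf}(c), delay never reduces the worst-case gain from this input to the disagreement.

For undirected graphs, Theorem~\ref{thm:sym} gives a guaranteed rate. Its sharpness needs a further argument, because a Laplacian has nonpositive off-diagonal entries.

\begin{cor}[Exact rate of agreement over switching undirected graphs]\label{cor:net}
Let $\tau>0$, and let $\mathbf{L}(t)$ range over the Laplacians of all weighted undirected graphs on $N\geq3$ agents whose eigenvalues satisfy $m\leq\lambda_2$ and $\lambda_N\leq L$. If $1<L/m\leq\cot^2(\pi/(2N))$, then the rate of agreement of~\eqref{eq:cons} is exactly $R_\tau$, and its delay margin is exactly $\bar\tau_{\mathcal{S}}$.
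\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:sym}, it suffices to realize~\eqref{eq:rot} by such Laplacians. The upper bound on $L/m$ is equivalent to $q\leq\cos(\pi/N)$. Index the agents modulo $N$ and let $\zeta=\ee^{2\pi\ii/N}$. Define symmetric permutation matrices $\mathbf{P}_k$ and an injective real-linear map $\mathbf{J}:\complex\to\mathbf{1}^\perp$ by
\[
(\mathbf{P}_k\x)_j=x_{k-j},\qquad(\mathbf{J}z)_j=\re(z\zeta^{-j}).
\]
Then $\mathbf{P}_k\mathbf{J}z=\mathbf{J}(\zeta^k\bar z)$. Any $\delta$ with $|\delta|\leq r$ can be written as $b_0\zeta^k+b_1\zeta^{k+1}$ with $b_0,b_1\geq0$ and $b_0+b_1\leq|\delta|/\cos(\pi/N)\leq c$. The matrix
\[
\mathbf{L}=c\I-b_0\mathbf{P}_k-b_1\mathbf{P}_{k+1}-\tfrac{c-b_0-b_1}{N}\mathbf{1}\mathbf{1}^\top
\]
is symmetric, with zero row sums and nonpositive off-diagonal entries, so it is a Laplacian. The product $\mathbf{P}_k\mathbf{P}_{k+1}$ is a cyclic shift by one position. On $\mathbf{1}^\perp$, the norm of $\mathbf{L}-c\I$ is therefore
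\[
\max_{1\leq j<N}|b_0+b_1\zeta^j|=|b_0+b_1\zeta|=|\delta|\leq r .
\]
Thus $m\leq\lambda_2\leq\lambda_N\leq L$. Finally, $-\mathbf{L}\mathbf{J}z=\mathbf{J}(-cz+\delta\bar z)$. With $\delta=\delta(t)$ from~\eqref{eq:rot}, the function $\mathbf{J}\ee^{st}$ solves~\eqref{eq:cons}, and its norm is proportional to $\ee^{-R_\tau t}$.
\end{IEEEproof}

For a numerical instance, take $m=1$ and $L=3$, so that $q=1/2$ and every $N\geq3$ is covered. The delay-free rate is $1$. The delay $\tau_1\approx0.219$ raises it to $\ee^{1-1/\sqrt2}\approx1.34$, however fast the graph changes. Here $\bar\omega\approx1.254$, and the margin is $\bar\tau_{\mathcal{S}}\approx0.467$. For delays strictly between this value and $\pi/6\approx0.524$, every fixed graph in the class reaches agreement~\cite{OM}, while switching among these graphs can prevent it.

\section{Conclusion and Future Work}
We showed that in an arbitrarily switched linear system with a fully delayed right-hand side, a random change of time reduces the delay. As a result, the admissible delays form one interval, and the worst-case rate grows by at most the factor $\ee$. The worst-case peak, control effort and $L_p$ gains do not improve. For symmetric matrices and for sufficiently large undirected networks, we also found the exact worst-case rate and delay margin.

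Two questions that~\cite{MK} settles for one matrix remain open for general families. We have not characterized the nonsymmetric families for which some delay gives $\rho_\tau>\rho_0$, and we do not know whether the accelerating delays always form an interval.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}
\setcounter{equation}{0}
\setcounter{lem}{0}

We prove the lemmas of Section~\ref{sec:prelim}, and then the perturbation lemma used in Theorem~\ref{thm:main}(b).

\begin{IEEEproof}[Proof of Lemma~\ref{lem:series}]
For $t\geq0$ we have $\X^{\A}_\tau(t)=\I+\int_0^t\A(s)\X^{\A}_\tau(s-\tau)\dd s$. Picard iteration gives~\eqref{eq:series}, whose $k$th term has norm at most $(\bar at)^k/k!$. This proves (a) and shows that $M_\tau(t)\leq\ee^{\bar at}$.

For (b), let $\mathbf{K}(t,s)$ be the fundamental solution, which is $\mathbf{0}$ for $t<s$ and $\I$ at $t=s$. It equals $\I$ on $[s,s+\tau]$, and hence
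\[
\mathbf{K}(t,s)=\X_\tau^{\A(s+\tau+\,\cdot\,)}(t-s-\tau),\qquad t\geq s .
\]
In particular,
\begin{equation}\label{eq:K}
\|\mathbf{K}(t,s)\|\leq M_\tau(t-s-\tau).
\end{equation}
By variation of constants, every solution of~\eqref{eq:sys} satisfies
\[
\x(t)=\mathbf{K}(t,0)\boldsymbol{\phi}(0)+\int_0^{\tau}\mathbf{K}(t,s)\A(s)\boldsymbol{\phi}(s-\tau)\dd s .
\]
So a bound on $\ee^{\rho t}M_\tau(t)$ implies~\eqref{eq:rate}. The converse is immediate.

The lower bound in (c) follows from (b). For the upper bound, take a constant signal $\A$ with $\A\vv=\alpha\vv$, $\vv\neq\mathbf{0}$. The real and imaginary parts of $\ee^{st}\vv$ are solutions whenever $s\ee^{s\tau}=\alpha$. Hence $\rho_\tau\leq\varrho_\tau(\alpha)$, and (W2) applies.

Finally, every signal is a limit in $L_1(0,t)$ of piecewise constant signals with values in $\mathcal{A}$, and~\eqref{eq:series} is continuous under this convergence. This gives the last assertion.
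\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bern}]
Clearly $\psi(0^+)=0$. Assume first that $\sigma>0$. For $\theta\in[\sigma,\tau]$ let $\psi_\theta(s)$ be the positive solution of $\psi_\theta\ee^{\theta\psi_\theta}=s\ee^{\sigma s}$. Then $\psi_\sigma(s)=s$ and $\psi_\tau=\psi$, and implicit differentiation gives
\begin{equation}\label{eq:ode}
\frac{\partial\psi_\theta}{\partial\theta}=-\frac{\psi_\theta^2}{1+\theta\psi_\theta}.
\end{equation}
An Euler step of length $h\leq\sigma$ for~\eqref{eq:ode}, taken at $\theta$, is the map
\[
b_{\theta}(z)=z-\frac{hz^2}{1+\theta z}=\Big(1-\frac h\theta\Big)z+\frac h\theta\,\frac{z}{1+\theta z}.
\]
Since $h\leq\theta$, this is a Bernstein function, and $0<b_\theta(z)\leq z$ for $z>0$. Take $h=(\tau-\sigma)/j$ with $j$ large. By (B1), the Euler approximation $b_{\tau-h}\circ\cdots\circ b_{\sigma+h}\circ b_\sigma$ is a Bernstein function. For fixed $s$, the Euler iterates and the exact solution stay in $[0,s]$. The right-hand side of~\eqref{eq:ode} is continuously differentiable on $[\sigma,\tau]\times[0,s]$, so the approximations converge to $\psi(s)$ as $j\to\infty$. By (B1), $\psi$ is a Bernstein function. The case $\sigma=0$ follows by letting $\sigma\downarrow0$ and using (B1) again.
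\end{IEEEproof}

Equation~\eqref{eq:ode} is the equation that moves a characteristic root as the delay grows, and it underlies the analysis in~\cite{MK}. On the positive half-line it has the form of the equation for the Laplace exponent of a continuous-state branching process, here with a time-dependent mechanism. Such equations are known to generate flows of subordinators~\cite{BLG}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:clock}]
Define a measure on $[0,\infty)$ by $U(B)=\int_\tau^\infty\mathbb{P}(Z(v)\in B)\dd v$. By~\eqref{eq:laplace} and~\eqref{eq:psi}, its Laplace transform is
\[
\int_\tau^\infty\ee^{-v\psi(s)}\dd v=\frac{\ee^{-\tau\psi(s)}}{\psi(s)}=\frac{\ee^{-\sigma s}}{s},\qquad s>0 .
\]
By uniqueness of Laplace transforms, $U$ is Lebesgue measure on $[\sigma,\infty)$. In particular, $\mathbb{P}(Z(v)<\sigma)=0$ for almost every $v>\tau$. Right continuity gives $Z(\tau)\geq\sigma$ almost surely, that is, $T(0)\geq0$.

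Let $F\geq0$. The substitution $v_1=u_1+\tau$, $v_j=u_j-u_{j-1}$ for $j\geq2$ maps $\Delta_k^\tau$ onto $[\tau,\infty)^k$ with unit Jacobian. For fixed $\mathbf{u}$, the variables
\[
z_1=T(u_1)+\sigma,\qquad z_j=T(u_j)-T(u_{j-1}),\quad j\geq2,
\]
are increments of $Z$ over consecutive intervals of lengths $v_1,\dots,v_k$. They are therefore independent, and $z_j$ has the law of $Z(v_j)$. By Tonelli's theorem, the left-hand side of~\eqref{eq:key} equals
\[
\int F(t_1,\dots,t_k)\,U(\mathrm{d}z_1)\cdots U(\mathrm{d}z_k),
\]
where $t_j=z_1+\dots+z_j-\sigma$. The map $\mathbf{z}\mapsto\mathbf{t}$ sends $[\sigma,\infty)^k$ onto $\Delta_k^\sigma$ with unit Jacobian, which gives~\eqref{eq:key}. For integrable $F$, apply this to its positive and negative parts.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:scalar}]
The function $\ee^{-\rho t}$ solves $\dot x(t)=-ax(t-\tau)$. If $\rho\leq0$, then $X_\tau^{-a}(t)-\ee^{-\rho t}$ solves this equation with coefficient $-a\geq0$ and a nonnegative pre-shape function, so it stays nonnegative.

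If $\rho>0$, let $y(t)=\ee^{\rho t}X_\tau^{-a}(t)$. Then $y$ is strictly increasing on $[-\tau,0]$, and $\dot y(t)=\rho\,(y(t)-y(t-\tau))$ for $t>0$. In particular $\dot y(0^+)>0$. At a first positive zero $t_0$ of $\dot y$ we would have $y(t_0)>y(t_0-\tau)$, a contradiction. Hence $y(t)\geq y(0)=1$ for all $t\geq0$.
\end{IEEEproof}

\begin{lem}[An admissible delay can be increased]\label{lem:open}
If $\rho_\tau>0$, then $\rho_{\tau+\epsilon}>0$ for all sufficiently small $\epsilon>0$.
\end{lem}
\begin{IEEEproof}
Choose $\rho>0$ and $C$ with $M_\tau(t)\leq C\ee^{-2\rho t}$ for all $t\in\real$. Let $0<\epsilon\leq1$ and $\X=\X^{\A}_{\tau+\epsilon}$. Variation of constants gives
\[
\X(t)=\X^{\A}_\tau(t)+\int_0^t\mathbf{K}(t,s)\mathbf{H}(s)\dd s,
\]
where $\mathbf{H}(s)=\A(s)\big(\X(s-\tau-\epsilon)-\X(s-\tau)\big)$. By the differential equation for $\X$,
\[
\|\mathbf{H}(s)\|\leq\epsilon\,\bar a^2\max_{s-2\tau-2\leq s'\leq s}\|\X(s')\| .
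\]
Using~\eqref{eq:K}, we find that $Y(t)=\sup_{s\leq t}\ee^{\rho s}\|\X(s)\|$ satisfies $Y(t)\leq C+\epsilon C_1Y(t)$, with $C_1$ independent of $t$, $\epsilon$ and the signal. For $\epsilon C_1<1$, Lemma~\ref{lem:series}(b) gives $\rho_{\tau+\epsilon}\geq\rho$.
\end{IEEEproof}

\end{document}
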